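# Sharp adaptive regression estimation near endpoints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A boundary kernel restores the mean square error rate $n^{-2p/(2p+1)}$ near the endpoints, provided that the curve has $p$ derivatives. For an equally spaced design and i.i.d. errors with zero mean and finite variance, we turn any such estimator into an adaptive one. To first order nothing is lost on curves with $p$ bounded derivatives. For each fixed smoothness $\beta<p$, we bound the maximum pointwise risk over bounded Hölder, Sobolev and Taylor classes, at every distance from the endpoint. Under a regularity condition on the error density, the bound is exact: no estimator that keeps the order-$p$ rate on polynomials has a smaller asymptotic constant. The construction uses no knowledge of $\beta$, the type or radius of the class, or the error law. At integer $\beta$ the exact constant can exceed the usual optimal recovery constant.

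*AMS classification:* Primary 62G08; secondary 62G20, 62C20

*Keywords:* Adaptation; Bandwidth; Boundary; Exact constant; Fisher information; Mean square error

## 1. Introduction

Suppose that we observe

$$y_i=m(t_i)+\varepsilon_i,\qquad t_i=(i-\tfrac12)/n,\quad i=1,\dots,n, \tag{1.1}$$

with i.i.d. errors of mean zero and variance $0<\sigma^2<\infty$. The value $m(t)$ is to be estimated at a point $t\in[0,1]$, which may depend on $n$ and may approach an endpoint. An integer $p\ge1$ is fixed throughout.

For $p=2$, Cha and Schucany (1998) used a generalized jackknife to obtain the kernel

$$K_q^*(z)=\frac{3(q^2+1)-6z^2}{(q+1)^3},\qquad -1\le z\le q, \tag{1.2}$$

for points that lie $q\le1$ bandwidths from the endpoint. Their main result is that, when $m\in C^2[0,1]$, its mean square error (mse) has the interior order $n^{-4/5}$. They assess the constant by comparison with three other kernels, and they leave the choice of a local bandwidth in the boundary unresolved. That choice matters, because the bandwidth suited to two derivatives gives a suboptimal rate on rougher curves.

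This paper treats the bandwidth and the constant together. Given any estimator $\tilde m$, such as the one based on (1.2), we construct an estimator $\hat m$ with the following properties.

1. On curves with $p$ bounded derivatives, its mse exceeds that of $\tilde m$ by at most $o(n^{-2p/(2p+1)})$, uniformly on $[0,1]$.
2. On a bounded Hölder, Sobolev or Taylor class of radius $L$ and fixed smoothness $\beta<p$, its maximum mse is at most
$$\{A(q)^2+o(1)\}\,L^{2/(2\beta+1)}\left\{\frac{2\log n}{nI}\left(\frac1{2\beta+1}-\frac1{2p+1}\right)\right\}^{2\beta/(2\beta+1)}. \tag{1.3}$$
Here $I$ is the Fisher information of the errors, taken to be finite, $q\in[0,\infty]$ is a scaled distance to the endpoint, and $A(q)$ is defined in (2.1).
3. For regular error densities, (1.3) cannot be improved by any estimator, linear or not, that retains the order-$p$ rate on polynomials.

Section 2 introduces the classes and recalls what is known in the interior. Section 3 contains the estimator and the two theorems. Constants for $\beta\le2$ are worked out in Section 4 and used for comparisons in Section 5. Section 6 discusses the scope of the results, and three lemmas are proved in the Appendix.

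## 2. Smoothness classes and nonboundary adaptation

Let $\beta>0$ and let $k$ be the largest integer strictly below $\beta$. For a function $g$ on an interval containing $t$, the symbol $[g]$ denotes any one of three seminorms.

* **(H)** The Hölder seminorm $\sup_{x\ne x'}|g^{(k)}(x)-g^{(k)}(x')|/|x-x'|^{\beta-k}$.
* **(S)** For noninteger $\beta$, the Sobolev seminorm $\|g^{(k+1)}\|_{L^s}$, where $1/s=k+1-\beta$ and $g^{(k)}$ is locally absolutely continuous. The usual case $s=2$ has $\beta=k+\frac12$.
* **(T)** The Taylor seminorm at $t$. This is the least $L$ such that $|g(x)-P(x)|\le L|x-t|^\beta$ for all $x$, for some polynomial $P$ of degree at most $k$.

Each vanishes on polynomials of degree at most $k$. By Taylor's formula and Hölder's inequality, (T) $\le$ (H) $\le$ (S). Put

$$\mathcal F(\beta,L,M)=\{m:[0,1]\to\mathbb R:\ [m]\le L,\ \sup|m|\le M\}.$$

Every $m\in C^p[0,1]$ belongs to some class $\mathcal F(p,L,M)$ of type (H).

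Lepski (1990) and Brown and Low (1996) showed that ignorance of $\beta$ costs a logarithmic factor in pointwise risk. Exact constants were obtained by Lepski and Spokoiny (1997) for smoothness at most two, and by Tsybakov (1998) for Sobolev classes. Klemelä and Tsybakov (2001) gave a general scheme that builds a sharp adaptive estimator for a scale of classes from the optimal recovery kernels of that scale. These are the results closest to ours. They concern Gaussian white noise and points unaffected by a boundary, and each scale requires its own kernels.

To describe the constant near an endpoint, let $D_q=[-q,\infty)$ and $D_\infty=\mathbb R$. Define

$$A(q)=\sup\Big\{g(0):\ \int_{D_q}g^2\le1,\quad [g+cx^\beta]\le1\text{ for some }c\Big\}. \tag{2.1}$$

The seminorm is taken on $D_q$, and at the point $0$ in case (T). The number $c$ is arbitrary when $\beta$ is an integer, and the term $cx^\beta$ is omitted otherwise. With $c=0$, (2.1) is the usual optimal recovery problem (Donoho, 1994). The extra term makes it a modulus between two classes, in the sense of Cai and Low (2005).

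Clearly $A$ is positive and nonincreasing. It is finite, because an admissible $g$ differs by at most $|x|^\beta$ from a polynomial of degree at most $\beta$. That polynomial equals $g(0)$ at zero and has $L^2[0,1]$ norm at most 2.

The error law enters through

$$I=\sup\big\{(E\psi'(\varepsilon_1))^2/E\psi^2(\varepsilon_1):\ \psi\in C_c^1(\mathbb R),\ E\psi^2(\varepsilon_1)>0\big\}. \tag{2.2}$$

This equals $\int f'^2/f$ if the errors have an absolutely continuous density $f$, and is infinite otherwise (Huber, 1981, Section 4.4). Approximating $\psi(x)=x$ shows that $I\ge\sigma^{-2}$. For $\beta<p$ and $I<\infty$, put

$$\kappa=\frac1{2\beta+1}-\frac1{2p+1},\qquad h_*=\left(\frac{2\kappa\log n}{nIL^2}\right)^{1/(2\beta+1)}. \tag{2.3}$$

Then (1.3) equals $\{A(q)^2+o(1)\}L^2h_*^{2\beta}$.

## 3. Adaptive boundary estimators

Boundary corrections for a known order of smoothness go back to Gasser and Müller (1979). Rice (1984) combined two bandwidths, Müller (1991) solved a variational problem, and Sidorenko and Riedel (1993) optimized the leading terms of the mse. Cheng, Fan and Marron (1997) studied the minimax efficiency of local polynomials at an endpoint. For a bounded second derivative, the minimax linear estimator was found by Zhao (1997) in the interior and by Gao (2018) at the endpoint; see also Armstrong and Kolesár (2020). More recently, Young, Shah and Samworth (2026) adapted local polynomials to an unknown error law, in a model more general than (1.1). For given smoothness their risk is within a constant factor of a minimax bound, and the factor tends to one in the limit of low smoothness.

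Our construction borrows the selection principle of Lepski (1990) and the use of residual tests to choose a window from Spokoiny (1998). The idea of attaining the Fisher information of an unknown law goes back to work such as Stone (1975). The further step is to test each window against all local shapes at once and then to average over many bandwidths. This removes the need for an optimal kernel.

### 3.1. Fit and test

All definitions are for large $n$. Let

$$\ell=\log n,\qquad J=\lceil(\log\ell)^{1/2}\rceil,\qquad B=2^J.$$

Thus $B\to\infty$, while every fixed power of $B$ is $\ell^{o(1)}$. For $j\ge0$ put

$$h_j=2^{-j}n^{-1/(2p+1)},\quad N_j=nh_j,\quad \rho_j=(\ell/N_j)^{1/2},\quad W_j=[t-h_j,t+h_j]\cap[0,1].$$

Let $\bar\jmath$ be the largest $j$ with $N_j\ge\ell^6$. For $j\le\bar\jmath+J$, clip the responses in $W_j$ to the interval $[-B/\rho_j,B/\rho_j]$. Let $\hat P_j$ be the least squares polynomial of degree less than $p$ fitted to the clipped values.

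Two orthogonal projections act on vectors indexed by the design points of $W_j$. The first, $R_j$, takes residuals from a least squares polynomial of degree less than $p$. For the second, split the points into $B^6$ consecutive groups whose sizes differ by at most one. Then $S_j$ replaces each entry by its group mean. The Euclidean norm is written $\|\cdot\|$.

Fix functions $\psi_1,\psi_2,\dots$ in $C_c^2(\mathbb R)$ with $|\psi_a|,|\psi_a'|,|\psi_a''|\le1$. We require that their scalar multiples approximate every member of $C_c^1(\mathbb R)$ uniformly, together with its derivative. Normalized cubic splines with rational knots and coefficients will do. Let $z_{ja}$ be the vector with entries $\psi_a(y_i-\hat P_j(t_i))$, $t_i\in W_j$, and let $s_{ja}^2$ be the mean of its squared entries. Define

$$T_j=\max_{a\le J}\frac{\|S_jR_jz_{ja}\|}{s_{ja}+1/J},\qquad \lambda_j=(2j\log2)^{1/2}+\ell^{1/3}.$$

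An index $j\in\{0,\dots,\bar\jmath\}$ is *rejected* if

$$T_j>\lambda_j\qquad\text{or}\qquad|\hat P_j(t)-\hat P_{j+1}(t)|>4B^2\rho_j. \tag{3.1}$$

### 3.2. Averaging over bandwidths

Let $\tilde m(t)$ be any estimator. If no index is rejected, let $\hat m(t)$ be the point of the interval $\hat P_0(t)\pm2B^2\rho_0$ nearest to $\tilde m(t)$. Otherwise let $\hat\jmath$ be the largest rejected index, and set

$$\hat m(t)=\frac1J\sum_{j=\hat\jmath+1}^{\hat\jmath+J}\hat P_j(t). \tag{3.2}$$

These rules involve none of $\beta$, $L$, $M$, the type of seminorm, or the error law.

**Theorem 1.** *Assume (1.1), and fix $L,M>0$ and one of the seminorms.*

*(a) Uniformly in $t\in[0,1]$ and $m\in\mathcal F(p,L,M)$,*

$$\operatorname{mse}[\hat m(t)]\le\operatorname{mse}[\tilde m(t)]+o(n^{-2p/(2p+1)}).$$

*(b) Fix $0<\beta<p$. If $I<\infty$ and $\min(t,1-t)/h_*\to q\in[0,\infty]$, then*

$$\limsup_{n\to\infty}\ \sup_{m\in\mathcal F(\beta,L,M)}\frac{\operatorname{mse}[\hat m(t)]}{L^2h_*^{2\beta}}\le A(q)^2.$$

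*If $I=\infty$, the maximum mse is $o\{(\log n/n)^{2\beta/(2\beta+1)}\}$, uniformly in $t$.*

For the converse, call the error law *regular* if it has a positive density $f$, if $I<\infty$, and if $\Lambda_u=\log\{f(\varepsilon_1)/f(\varepsilon_1+u)\}$ satisfies

$$E\Lambda_u=\tfrac12Iu^2+o(u^2),\qquad E\Lambda_u^2=O(u^2),\qquad u\to0. \tag{3.3}$$

Normal laws are regular. So is any law for which $\log f$ is Lipschitz, such as the Laplace, logistic and Student laws. Indeed, $Ee^{-\Lambda_u}=1$ then gives $E\Lambda_u=\frac12E\Lambda_u^2+O(|u|^3)$, and $E\Lambda_u^2/u^2\to I$ by dominated convergence.

**Theorem 2.** *Assume (1.1) with a regular error law. Fix $0<\beta<p$, $M>L>0$ and one of the seminorms, and suppose that $\min(t,1-t)/h_*\to q\in[0,\infty]$. Let $\bar m$ be any estimator, possibly depending on the class and the error law, such that*

$$\operatorname{mse}[\bar m(t)]\le n^{-2p/(2p+1)+o(1)} \tag{3.4}$$

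*uniformly over polynomials $m$ of degree less than $p$ with $\sup_{[0,1]}|m|\le M$. Then*

$$\liminf_{n\to\infty}\ \sup_{m\in\mathcal F(\beta,L,M)}\frac{\operatorname{mse}[\bar m(t)]}{L^2h_*^{2\beta}}\ge A(q)^2.$$

Condition (3.4) holds for the usual boundary kernel estimators of order $p$. It also holds for every estimator that attains the rates $(\log n/n)^{2\beta'/(2\beta'+1)}$ on all Hölder classes with $\beta'<p$. If $\tilde m$ satisfies (3.4), then so does $\hat m$, by Theorem 1(a). Under the assumptions of Theorem 2, the normalized maximum risk of $\hat m$ then converges to $A(q)^2$.

### 3.3. The upper bounds

By symmetry, take $t\le\frac12$ from now on. Let $m\in\mathcal F(\beta,L,M)$ with $0<\beta\le p$, and put

$$h=(\ell/n)^{1/(2\beta+1)},\qquad r=h^\beta=\{\ell/(nh)\}^{1/2}.$$

Constants $C$ do not depend on $n,t,m$ or $j$. An event has *overwhelming probability* if its complement has probability $O(n^{-\gamma})$ for every $\gamma$, uniformly in $t,m,j$.

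Let $P_j$ be the least squares polynomial of degree less than $p$ fitted to the values $m(t_i)$ in $W_j$. Write

$$b_j=P_j(t)-m(t),\quad \Delta_j=\|S_j(m-P_j)\|,\quad \mu_a=E\psi_a'(\varepsilon_1),\quad \tau_a=\{E\psi_a^2(\varepsilon_1)\}^{1/2}.$$

**Lemma 1.** *For $j\le\bar\jmath+J$,*

$$\sup_{W_j}|m-P_j|\le Ch_j^\beta,\qquad E\{\hat P_j(t)-P_j(t)\}^2\le C\rho_j^2/B^2,\qquad|\hat P_j(t)|\le Cn.$$

*With overwhelming probability, $\sup_{W_j}|\hat P_j-P_j|\le B^2\rho_j$.*

In particular,

$$\Delta_j\le CN_j^{1/2}h_j^\beta=C\sqrt\ell\,(h_j/h)^{\beta+1/2}. \tag{3.5}$$

**Lemma 2.** *Let $j\le\bar\jmath$ and $h_j\le B^5h$. For large $n$ there is a random variable $U_j$ with*

$$\Pr(U_j>x)\le\exp(\sqrt\ell-x^2/2),\qquad0\le x\le\ell, \tag{3.6}$$

*such that, with overwhelming probability,*

$$\max_{a\le J}\frac{|\mu_a|\Delta_j}{\tau_a+2/J}-U_j-2J\ \le\ T_j\ \le\ 2J\Delta_j+U_j+2J. \tag{3.7}$$

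The last lemma is deterministic. It bounds the bias of a wide window that shows little lack of fit.

**Lemma 3.** *Let $\beta<p$, $d>0$ and $t/h\to q'\in[0,\infty]$. Define*

$$\Omega(d)=\sup\Big\{g(0):\int_{D_{q'}}g^2\le d^2,\ [g+cx^\beta]\le L\text{ for some }c\Big\},$$

*with the conventions of (2.1). Then $|b_j|\le\{\Omega(d)+o(1)\}r$, uniformly over $m\in\mathcal F(\beta,L,M)$ and $j$ such that $h\log J\le h_j\le B^5h$ and $\Delta_j\le d\sqrt\ell$.*

**Proof of Theorem 1.** Let $\mathcal G$ be the intersection, over the $O(\ell)$ relevant indices, of the events of overwhelming probability in Lemmas 1 and 2. Since $|\hat m(t)|\le Cn$, the complement of $\mathcal G$ contributes $O(n^{-2})$ to the mse.

*Step 1: rejection of small windows.* Suppose that $h_j\le h$, so that $h_j^\beta\le\rho_j$. On $\mathcal G$,

$$|\hat P_j(t)-\hat P_{j+1}(t)|\le(1+\sqrt2)B^2\rho_j+C\rho_j<4B^2\rho_j.$$

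Hence rejection of $j$ requires

$$U_j>\lambda_j-2J(\Delta_j+1). \tag{3.8}$$

Moreover, if $\hat\jmath=j$, then on $\mathcal G$

$$\{\hat m(t)-m(t)\}^2\le CB^4\rho_{j+J}^2=CB^5\ell\,2^j/N_0. \tag{3.9}$$

Take $\beta=p$. Then every $h_j$ is at most $h$, and $\Delta_j\le C$ by (3.5). By (3.6), the event (3.8) has probability at most $2^{-j}\exp(-\ell^{2/3}/4)$. Multiplying by (3.9) and summing over $j$ gives $o(1/N_0)$, where $N_0=n^{2p/(2p+1)}$. On $\mathcal G$ the interval $\hat P_0(t)\pm2B^2\rho_0$ contains $m(t)$. So if nothing is rejected, $|\hat m(t)-m(t)|\le|\tilde m(t)-m(t)|$. This proves (a).

From here on let $\beta<p$, and note that $\log(h_0/h)=\kappa\ell+o(\ell)$. If $h_j\le hB^{-1/2}$, then (3.5) gives

$$2J(\Delta_j+1)\le CJB^{-1/4}\sqrt\ell+2J=o(\sqrt\ell),$$

whereas $\lambda_j$ is of exact order $\sqrt\ell$. So (3.8) has probability at most $2^{-j}n^{o(1)}$. By (3.9), these values of $\hat\jmath$ contribute at most $n^{o(1)}/N_0=o(r^2)$ to the mse. It remains to consider the part $\mathcal G'$ of $\mathcal G$ on which no such index is rejected.

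*Step 2: reduction to biases.* Let

$$\mathcal J=\{j:\ hB^{-1/2}<h_j\le B^5h\},\qquad j^*=\min\mathcal J.$$

For large $n$ we have $\mathcal J\subset\{0,\dots,\bar\jmath\}$. On $\mathcal G'$, every index used in (3.2) has $h_j>hB^{-3/2}$. Let $Z$ be the maximum of $|\hat P_j(t)-P_j(t)|$ over all $j$ with $h_j>hB^{-3/2}$. Summing the second moments in Lemma 1 gives

$$EZ^2\le CB^{-2}\cdot r^2B^{3/2}=o(r^2).$$

For an index $j$ used in (3.2), put $j'=\max(j,j^*)$. No index from $j$ onwards is rejected. The second test in (3.1) therefore yields

$$|\hat P_j(t)-\hat P_{j'}(t)|\le CB^2\rho_{j^*}\le CB^{-1/2}r.$$

Thus $j'$ is not rejected, and

$$|\hat P_j(t)-m(t)|\le|b_{j'}|+Z+o(r). \tag{3.10}$$

If nothing is rejected, the same bound holds for $|\hat m(t)-m(t)|$ with $j'=j^*$, because $B^2\rho_0=o(r)$. In either case, on $\mathcal G'$,

$$|\hat m(t)-m(t)|\le CB^{5\beta}r+Z. \tag{3.11}$$

*Step 3: detection.* Fix $d>d_0=(2\kappa/I)^{1/2}$, where $d_0=0$ if $I=\infty$. By (2.2) there is a fixed $a$ with $|\mu_a|d>\tau_a\sqrt{2\kappa}$. For $j\in\mathcal J$ we have $\lambda_j=\{\sqrt{2\kappa}+o(1)\}\sqrt\ell$. Suppose that such a $j$ has $\Delta_j>d\sqrt\ell$ and is not rejected. On $\mathcal G$, (3.7) then forces $U_j>\gamma\sqrt\ell$ for a fixed $\gamma>0$.

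By (3.6), the probability that this happens for some $j\in\mathcal J$ is at most $n^{-\gamma^2/2+o(1)}$. By (3.11), its contribution to the mse on $\mathcal G'$ is $o(r^2)$. We may therefore assume that every unrejected $j\in\mathcal J$ has $\Delta_j\le d\sqrt\ell$.

*Step 4: averaging.* Suppose that $t/h\to q'$. By Lemma 3, the terms in (3.10) with $h_{j'}\ge h\log J$ have $|b_{j'}|\le\{\Omega(d)+o(1)\}r$. This also covers the case of no rejection. The other terms have $j'=j$, and by Lemma 1 their absolute biases sum to at most $C(\log J)^\beta r$. After division by $J$ this is $o(r)$. Hence

$$\sup_m\operatorname{mse}[\hat m(t)]\le\{\Omega(d)+o(1)\}^2r^2. \tag{3.12}$$

The substitution $g(x)=Lv^\beta G(x/v)$, with $v=(d/L)^{2/(2\beta+1)}$, gives $\Omega(d)=Lv^\beta A(q'/v)$.

If $I<\infty$, then $vh=h_*$ at $d=d_0$, so that $\Omega(d_0)r=Lh_*^\beta A(q)$. Multiplying an admissible function by $d_0/d$ shows that $\Omega(d)\le(d/d_0)\Omega(d_0)$. Now let $d\downarrow d_0$ in (3.12).

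If $I=\infty$, use $\Omega(d)\le Lv^\beta A(0)\to0$ as $d\downarrow0$. Uniformity in $t$ follows because every sequence $t/h$ has a subsequence converging in $[0,\infty]$. ∎

### 3.4. The lower bound

We use a two-point argument of the kind found in Lepski (1990) and Tsybakov (1998). The smooth member of the pair is allowed to be a nonzero polynomial.

**Proof of Theorem 2.** Let $(g,c)$ be admissible in (2.1) with $g(0)>0$, and fix $0<\theta<1$. Since $g$ is square integrable and $g+cx^\beta$ is within $|x|^\beta$ of a polynomial of degree less than $\beta$, we have $|c|\le1$. Put $r_*=Lh_*^\beta$. We first construct a polynomial $m_0$ and a function $m_1=m_0+u$ such that $[m_1]\le L$ and

$$u(t)=\{\theta g(0)+o(1)\}r_*,\qquad \sup|u|=O(r_*),\qquad\sum_iu(t_i)^2\le\{\theta^2+o(1)\}\frac{2\kappa\ell}I. \tag{3.13}$$

Note that $nh_*r_*^2=2\kappa\ell/I$.

In cases (H) and (S), $g$ is continuous. It is also bounded, since on each unit interval it has bounded $L^2$ norm and is within a constant of a polynomial of degree at most $\beta$. Let $x_0=qh_*$ if $q<\infty$, and $x_0=t$ otherwise. Define

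$$u(x)=\theta r_*\,n\!\int_0^{1/n}\! g\Big(\frac{x+w-x_0}{h_*}\Big)dw,\qquad m_0(x)=\theta Lc\,n\!\int_0^{1/n}\!(x+w-x_0)^\beta dw.$$

Averaging translates does not increase these seminorms, so $[m_1]\le L$. Continuity gives the first part of (3.13), boundedness gives the second, and Jensen's inequality gives the third.

In case (T), $|g-Q|\le|x|^\beta$ on $D_q$, where $Q=P-cx^\beta$ and $\deg P\le k$. Replace $g$ by

$$\operatorname{sign}(Q)\,(|Q|-|x|^\beta)_+,$$

the form familiar from Sacks and Ylvisaker (1978). This preserves $g(0)$, does not increase $|g|$, and defines a continuous function satisfying the constraint on all of $\mathbb R$. In each unbounded direction of $D_q$, the function $|Q|-|x|^\beta$ either tends to $-\infty$ or is eventually a polynomial. Square integrability therefore makes $g$ vanish far out in that direction. Put

$$u(x)=\theta r_*g\{(x-t)/h_*\},\qquad m_0(x)=\theta Lc(x-t)^\beta.$$

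Then $[m_1]\le L$, and (3.13) follows from convergence of Riemann sums.

In all cases $m_0=0$ if $\beta$ is not an integer. For large $n$, the polynomial $m_0$ has degree less than $p$ and $\sup|m_0|\le L$, and $m_1\in\mathcal F(\beta,L,M)$.

Write $\Pr_0$ and $\Pr_1$ for the laws of the data under $m_0$ and $m_1$, and let $\Lambda=\log(d\Pr_1/d\Pr_0)$. By (3.3) and (3.13), under $\Pr_1$ the mean of $\Lambda$ is at most $\{\theta^2+o(1)\}\kappa\ell$ and its variance is $O(\ell)$. Hence $\Pr_1(\Lambda>\theta\kappa\ell)\to0$.

Let $\mathcal E=\{|\bar m(t)-m_0(t)|>r_*/\ell\}$. By (3.4) and Markov's inequality, $\Pr_0(\mathcal E)\le n^{-\kappa+o(1)}$. Therefore

$$\Pr\nolimits_1(\mathcal E)\le n^{\theta\kappa}\Pr\nolimits_0(\mathcal E)+\Pr\nolimits_1(\Lambda>\theta\kappa\ell)\to0.$$

Outside $\mathcal E$, the error at $m_1$ is at least $\{\theta g(0)-o(1)\}r_*$. The lower limit in the theorem is thus at least $\theta^2g(0)^2$. Let $\theta\uparrow1$ and $g(0)\uparrow A(q)$. ∎

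## 4. The constants for smoothness at most two

First let $\beta<1$, with seminorm (H) or (T). If $g(0)=a>0$ and $[g]\le1$, then $|g(x)|\ge(a-|x|^\beta)_+$. This minorant itself has seminorm one. So $A(q)$ is the root $a$ of

$$\int_{-q}^\infty(a-|x|^\beta)_+^2\,dx=1.$$

In particular,

$$A(\infty)=\left\{\frac{(\beta+1)(2\beta+1)}{4\beta^2}\right\}^{\beta/(2\beta+1)},\qquad A(0)=2^{\beta/(2\beta+1)}A(\infty). \tag{4.1}$$

For $\beta=1$ the minorant is a tent, with slope $s=1-c$ on the left and slope $-(2-s)$ on the right. It is admissible for both (H) and (T). Hence $A(q)$ is the root $a$ of

$$\min_{0\le s<2}\left\{\frac{a^3}{3(2-s)}+\int_0^q(a-sx)_+^2\,dx\right\}=1.$$

This gives $A(\infty)=(3/2)^{1/3}$ and $A(0)=6^{1/3}$. As $\beta\uparrow1$, the endpoint value in (4.1) tends instead to $3^{1/3}$. The endpoint mse constant therefore jumps by the factor $2^{2/3}$ at $\beta=1$. The reason is that a line of slope $L$ must be estimated at the fast rate, and a Lipschitz curve can leave that line with relative slope $2L$.

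Now take $\beta=2<p$ with seminorm (H), and $q=0$ or $q=\infty$. If $g(0)=1$, $|g''+2c|\le1$ and $\int_{D_q}g^2=V$, then rescaling gives $A(q)\ge V^{-2/5}$. For $c=0$ the least values of $V$ are approximately $0.26672$ on the half-line (Gao, 2018) and $2\times0.76402$ on the line (Zhao, 1997). Both are reduced by taking $c\ne0$.

* On the half-line, $g(x)=(1-x)_+^2$ with $c=-\frac12$ has $V=1/5$.
* On the line, let $g(x)=1-\frac34x^2$ for $|x|\le1/\sqrt3$, and $g(x)=\frac14(4/\sqrt3-|x|)_+^2$ elsewhere. With $c=\frac14$ this has $V=71/(30\sqrt3)<1.367$.

Thus, for a bounded second derivative, the exact adaptive constant exceeds the optimal recovery constant even in the interior.

## 5. Efficiency comparison

Table 1 collects the values from Section 4.

**Table 1.** The constant $A(q)$ for Hölder classes, and its value when $c$ is held at zero.

| $\beta$ | $A(0)$ | with $c=0$ | $A(\infty)$ | with $c=0$ |
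|---|---|---|---|---|
| 1/2 | 1.565 | 1.565 | 1.316 | 1.316 |
| 1 | 1.817 | 1.442 | 1.145 | 1.145 |
| 2 | $\ge1.903$ | 1.697 | $\ge0.882$ | 0.844 |

On curves with $p$ bounded derivatives, Theorem 1(a) allows any preferred estimator to be retained. With $p=2$ and $\tilde m$ based on (1.2), using a bandwidth of order $n^{-1/5}$, the mse expansion of Cha and Schucany is an upper bound for $\hat m$. One may equally start from a minimax linear estimator.

On rougher classes, $\hat m$ improves by a power of $n$ on every linear estimator $\sum w_iy_i$ with nonrandom weights that satisfies (3.4). To see this, take $m=0$ in (3.4), which gives $\sum w_i^2\le n^{o(1)}/N_0$. Let $m\in\mathcal F(\beta,L,M)$ be a smooth bump centred at $t$, of width $b=h_0n^{-\eta}$ and height of order $b^\beta$, where $\eta>0$ is small. By the Cauchy–Schwarz inequality,

$$\Big|\sum w_im(t_i)\Big|\le b^\beta n^{-\eta/2+o(1)}.$$

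The bias is therefore of order $b^\beta$. Since $\eta$ is arbitrary, the maximum mse is at least $n^{-2\beta/(2p+1)-o(1)}$. On a Lipschitz class, for example, the estimator based on (1.2) has maximum mse at least $n^{-2/5-o(1)}$, against $O\{(\log n/n)^{2/3}\}$ for $\hat m$.

Finally, (1.3) depends on the errors through $1/I$ rather than $\sigma^2$. Relative to normal errors of the same variance, the risk is multiplied by $(\sigma^2I)^{-2\beta/(2\beta+1)}$. For Laplace errors $\sigma^2I=2$, which is asymptotically equivalent to doubling the sample size.

## 6. Conclusions

The window near an endpoint can be chosen from the data without giving up the first-order performance of a boundary kernel of order $p$. For regular error laws, the resulting estimator has the smallest constant compatible with (3.4) at every fixed lower smoothness and every distance from the endpoint. The extremal functions of (2.1) appear only in the analysis, which is why one estimator serves all three types of class.

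The limits are taken with $\beta$ and the error law fixed, and no uniformity in either is claimed. At $\beta=p$ we inherit the constant of $\tilde m$ and do not determine the minimax constant among all estimators. The tuning sequences were chosen to keep the proofs short, and they take effect only for very large $n$. A version for moderate samples would need separate calibration.

## Appendix

**(1) Proof of Lemma 1.** Use the basis $\{(x-t)/h_j\}^l$, $0\le l<p$. The window contains $[t,t+h_j]$, and $N_j\ge\ell^6/B\to\infty$. So the Gram matrix, divided by $N_j$, has eigenvalues bounded away from zero. Each fitted coefficient is therefore a linear combination of the $O(N_j)$ data values with weights $O(1/N_j)$.

The fit reproduces the Taylor polynomial of $m$, which gives the bound on $m-P_j$. The clipping gives $|\hat P_j(t)|\le CB/\rho_j\le Cn$.

Clipping does not increase the variance of $y_i$, and it changes the mean by at most $(M^2+\sigma^2)\rho_j/B$. Thus each coefficient of $\hat P_j-P_j$ has mean $O(\rho_j/B)$ and variance $O(1/N_j)=O(\rho_j^2/\ell)$. Since $B^2\le\ell$, the second moment bound follows.

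The centred summands of a coefficient are bounded by $CB/(\rho_jN_j)=CB\rho_j/\ell$. By Bernstein's inequality, a deviation from the mean greater than $B^2\rho_j/(2p)$ has probability at most $2\exp(-B\ell/C)$. Summing over the $p$ coefficients proves the last assertion. ∎

**(2) Proof of Lemma 2.** Drop the subscript $j$, and write $\psi,\mu,\tau,z,s$ for the quantities belonging to one $a\le J$. Let $e_i=m(t_i)-\hat P(t_i)$. Since $h_j\le B^5h$, Lemma 1 gives $\sup_W|m-P|\le\ell/\sqrt N$. With overwhelming probability, the same bound holds for $\hat P-P$. On that event $|e_i|\le2\ell/\sqrt N$, and

$$z_i=\psi(\varepsilon_i)+\mu e_i+\xi_ie_i+O(\ell^2/N),\qquad\xi_i=\psi'(\varepsilon_i)-\mu.$$

The remainder vector has norm $O(\ell^2/\sqrt N)=o(1)$. Also $SRe=S(m-P)$.

The vector $e$ is a linear combination of $p+1$ nonrandom vectors with entries bounded by one, with coefficients $O(\ell/\sqrt N)$. These vectors are $(m-P)\sqrt N/\ell$ and the $p$ basis polynomials. For each such vector $v$, apply Hoeffding's inequality to the $B^6$ coordinates of $SR(\xi_iv_i)$ in an orthonormal basis of the range of $S$. Each coordinate exceeds $\ell$ in absolute value with probability at most $2e^{-\ell^2/2}$. Hence, with overwhelming probability,

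$$\|SR(\xi_ie_i)\|\le CB^3\ell^2/\sqrt N=o(1),$$

and consequently

$$\|SRz-SR\psi(\varepsilon)-\mu S(m-P)\|\le1. \tag{A.1}$$

Hoeffding's inequality also shows that, with overwhelming probability, the mean of the $\psi^2(\varepsilon_i)$ is within $\ell^{-2}$ of $\tau^2$. Since $|z_i-\psi(\varepsilon_i)|\le2\ell^{-2}$, we obtain $|s-\tau|\le2/\ell$. Therefore

$$\tau+1/(2J)\le s+1/J\le\tau+2/J. \tag{A.2}$$

Define

$$U=\max_{a\le J}\frac{\|SR\psi_a(\varepsilon)\|}{\tau_a+1/(2J)}.$$

Then (3.7) follows from (A.1), (A.2) and $|\mu_a|\le1$.

For (3.6), take a $1/\ell$-net of the unit sphere in the range of $S$, with at most $(3\ell)^{B^6}$ points. The maximum of $\langle Rv,\psi(\varepsilon)\rangle$ over $v$ in the net is at least $(1-1/\ell)\|SR\psi(\varepsilon)\|$. Each $w=Rv$ satisfies

$$\sum w_i=0,\qquad\|w\|\le1,\qquad\max|w_i|\le C\max|v_i|\le CB^3/\sqrt N.$$

For $0\le y\le2\ell$ and large $n$, Bernstein's inequality thus gives

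$$\Pr\{\langle w,\psi(\varepsilon)\rangle>y\}\le\exp\left\{-\frac{y^2}{2(\tau^2+1/\ell)}\right\}.$$

Take $y=(1-1/\ell)\{\tau+1/(2J)\}x$. Because $\tau\le1$ and $J^2=o(\ell)$, the right side is at most $e^{-x^2/2}$. A union bound completes the proof, since $J(3\ell)^{B^6}\le e^{\sqrt\ell}$ for large $n$. ∎

**(3) Proof of Lemma 3.** Take any sequence of pairs $(m,j)$ satisfying the hypotheses. It suffices to find a subsequence along which $\lim|b_j|/r\le\Omega(d)$.

Let $H=h_j/h$, so that $H\to\infty$ and $H\le B^5$. Let $\Pi$ be the Taylor polynomial of $m$ at $t$, of degree at most $k$, and put

$$f_n(x)=\frac{(m-\Pi)(t+hx)}r,\qquad Q_n(x)=\frac{(P_j-\Pi)(t+hx)}r.$$

Then $[f_n]\le L$, $|f_n(x)|\le L|x|^\beta$ and $Q_n(0)=b_j/r$.

Let $\nu_n$ put mass $1/(nh)$ at each point $(t_i-t)/h$ with $t_i\in W_j$. These measures converge vaguely to Lebesgue measure on $D_{q'}$. On this scale the groups defining $S=S_j$ have length $O(H/B^6)=O(1/B)$. Moreover,

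$$\int\{S(f_n-Q_n)\}^2d\nu_n=\Delta_j^2/\ell\le d^2. \tag{A.3}$$

Let $|Q_n|_*$ be the largest absolute coefficient of $Q_n$. At the design points in $[0,1]$, we have $|Sf_n|\le C$ and $|SQ_n-Q_n|\le C|Q_n|_*/B$. The $L^2(\nu_n)$ norm of $Q_n$ on $[0,1]$ is at least $|Q_n|_*/C$. So (A.3) shows that $|Q_n|_*$ is bounded, and along a subsequence $Q_n\to Q$.

By Lemma 1, $|Q_n|\le CH^\beta$ on $[0,H]$. The coefficient of $x^l$ in $Q_n$ is therefore $O(H^{\beta-l})$. It follows that $\deg Q\le\beta$.

Along a further subsequence, $f_n\,d\nu_n$ converges vaguely to $f_\infty\,dx$ on $D_{q'}$, where $|f_\infty(x)|\le L|x|^\beta$ almost everywhere. We claim that $f_\infty$ has a version with $f_\infty(0)=0$ and $[f_\infty]\le L$.

* In case (T), choose a version satisfying the bound everywhere.
* In cases (H) and (S), extend $f_n$ to the left of $-t/h$ by its Taylor polynomial of degree $k$ at that point. This does not increase the seminorm. The derivatives of $f_n$ up to order $k$ vanish at zero, so the Arzelà–Ascoli theorem gives a subsequence converging locally uniformly with $k$ derivatives. The seminorm is lower semicontinuous under this convergence, in case (S) by weak compactness in $L^s$.

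Let $\varphi$ be continuous with compact support. Then $\varphi-S\varphi\to0$ uniformly, with support in a fixed compact set, and $f_n-Q_n$ is locally bounded. Since $S$ is self-adjoint, (A.3) gives

$$\Big|\int_{D_{q'}}\varphi\,(f_\infty-Q)\,dx\Big|=\lim\Big|\int\varphi\,S(f_n-Q_n)\,d\nu_n\Big|\le d\Big(\int_{D_{q'}}\varphi^2\Big)^{1/2}.$$

Hence $\int_{D_{q'}}(f_\infty-Q)^2\le d^2$.

Finally, $Q$ is a polynomial of degree at most $k$, plus a term $cx^\beta$ when $\beta$ is an integer. Both functions $\pm(f_\infty-Q)$ are therefore admissible in the definition of $\Omega(d)$. Thus $\lim|b_j|/r=|Q(0)|\le\Omega(d)$. ∎
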